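# Optimal Head Allocation in Transformers: Sharp Rates and the Price of Equal Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention layer divides a budget of $D$ dimensions among its heads. Yu et al. (2025) asked how this budget should be divided and how far a head can be shrunk, and they proved upper bounds. We give minimax answers to both questions, sharp up to absolute constants. The target is any ALiBi attention layer whose content logits are bounded by $\Delta$, where $\Delta$ exceeds an absolute constant. Its number of heads, head dimensions, token dimension and context length are unrestricted. Put $n=D/\Delta^2$. (i) The best mean squared error achievable with $M$ distinct head dimensions is of order $\log^{(M)}(n)/n$, where $\log^{(M)}$ is the $M$-fold logarithm, floored at one. Equal heads therefore lose exactly a factor $\log n$, and their best common dimension is of order $\Delta^2\log n$. The optimal rate $1/n$ is attained when the number of heads decays geometrically with their dimension. (ii) With $H$ equal heads, the error saturates at head dimension $\Theta(\Delta^2\log H)$, with no assumption on the spectrum of the query-key matrices. The upper bounds come from Kergin interpolation of softmax at random low-rank nodes. The lower bounds come from the complex poles of the sigmoid.

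## 1 Introduction

Transformers usually split their model dimension into heads of equal size [1]. In large models this size mostly stays between 64 and 128 while the model dimension grows by more than an order of magnitude [2]. There is little theory for either convention. Small heads can be a bottleneck [2, 3, 4], and so can a small number of heads [5]. These separations do not say how to balance the two.

Yu et al. [6] formulated the balance as an optimization problem. They allow $M$ groups of heads, with $H_m$ heads of dimension $d_m$ in group $m$, subject to $\sum_m H_md_m=D$. They ask (i) which allocation has the smallest error, and (ii) how much head dimension can be removed without loss. For (i) they minimize an upper bound for convolution targets, obtained with zero query and key matrices. For (ii) they assume logits bounded by $\Delta$ and prove an estimate that involves $e^{2\Delta}$ and the first discarded singular value. Neither estimate has a matching lower bound, so neither identifies an optimal architecture.

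We study both questions on one target class: all attention layers with bounded content logits and bounded total value norm. This replaces the convolution targets of [6] by targets whose attention depends on content. Our contributions are the following.

- We bound the minimax error of **every** allocation from above and below, in terms of the number of heads exceeding each dimension (Theorem 3.1).
- We solve the allocation problem up to absolute constants for every number $M$ of groups (Corollary 3.2). Equal heads are suboptimal by a logarithmic factor, two sizes by a doubly logarithmic factor, and so on. Every rate-optimal allocation has at least an exponential tail of wide heads (Corollary 3.3).
- We locate the saturation point of the head dimension (Theorem 4.1). Mean squared error $\varepsilon$ is reached at the optimal total cost $\Delta^2/\varepsilon$ by heads of dimension $O(\Delta^2\log(1/\varepsilon))$. This order of head dimension cannot be lowered, even for one target head and two tokens (Theorem 4.2).

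**Notations.** The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\sigma(y)=1/(1+e^{-y})$ for the sigmoid. Logarithms are natural.

## 2 Preliminaries

**Input sequence.** A context is $X=(x_0,\dots,x_{L-1})$ with $x_j\in\mathbb R^d$ and $\|x_j\|\le1$. Tokens are indexed by lag, so $x_0$ is the current token. Since $L$ is arbitrary, this covers every position of a causal model.

**Attention layer.** A head has a query-key matrix $A=W_Q^\top W_K$, a value-output matrix $V\in\mathbb R^{d'\times d}$, and an ALiBi slope $p\ge0$ [7]. It computes

$$
\mathrm{Attn}_{A,V,p}(X)=\frac{\sum_j \exp(x_0^\top Ax_j-pj)\,Vx_j}{\sum_j \exp(x_0^\top Ax_j-pj)}.
$$

Its dimension is the rank of $A$. A layer is a sum of heads. Remark 4.3 discusses value dimensions.

**Allocations.** An allocation is a list $\lambda=(d_1,\dots,d_H)$ of positive integers, and its budget is $\sum_hd_h$. Let $\mathcal S(\lambda,W)$ be the set of $H$-head layers with $\operatorname{rank}A_h\le d_h$ and $\|A_h\|,\|V_h\|\le W$. Define

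$$
N(u)=\#\{h:d_h\ge u\},\qquad H_{\rm eff}=\sum_h\min\{1,d_h/\Delta^2\}.
$$

**Targets.** The class $\mathcal T_\Delta$ consists of all finite sums $T=\sum_\theta\mathrm{Attn}_{A_\theta,V_\theta,p_\theta}$ with $\|A_\theta\|\le\Delta$ and $\sum_\theta\|V_\theta\|\le1$.

**Approximation error.** The minimax error of an allocation is

$$
\mathcal E(\lambda)=\sup_{d,d'}\ \inf_{W<\infty}\ \sup_{T\in\mathcal T_\Delta,\,L,\,\mu}\ \inf_{S\in\mathcal S(\lambda,W)}\mathbb E_{X\sim\mu}\|T(X)-S(X)\|^2,
$$

where $\mu$ ranges over distributions on contexts of length $L$. The approximating layer may depend on the target and on the data distribution. Its weights may be arbitrarily large, provided one bound $W$ serves for all targets, distributions and context lengths. Taking $S=0$ shows $\mathcal E\le1$.

Throughout, $r_0=\lceil1600\Delta^2\rceil$. Upper bounds assume $\Delta\ge1$ and lower bounds assume $\Delta\ge126$. No constant has been optimized.

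## 3 Minimizing the Error under a Fixed Budget

### 3.1 The Error of an Arbitrary Allocation

**Theorem 3.1.** *There is an absolute constant $c_0\in(0,1]$ such that every allocation $\lambda$ satisfies*

$$
\mathcal E(\lambda)\le16\sum_{m=0}^\infty\frac{4^{-m}}{1+N\big((2m+1)r_0\big)} \tag{1}
$$

*and, for every real $m\ge1$,*

$$
\mathcal E(\lambda)\ge\frac{c_0\,e^{-7m}}{1+N(m\Delta^2/1260)+e^{-14m}H_{\rm eff}}. \tag{2}
$$

The proof is in Appendix C. It has four steps.

1. A Gaussian sketch of rank $r_0$ estimates the logits without bias, but softmax turns the noise into bias. Interpolating softmax at independent sketches gives an unbiased series. Its $m$-th term has size $O(4^{-m})$, uniformly in $L$ and $d$.
2. That term needs $2^m$ heads of dimension $(2m+1)r_0$. Small terms need few independent repetitions, and this gives (1).
3. Conversely, the sigmoid has complex poles, so it has an oscillating component of size $e^{-\pi m}$ for each $m$. Heads of dimension below $cm\Delta^2$ have exponentially smaller correlation with this component.
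4. A target can place independent copies of this problem at separated ALiBi scales. Each head can work on only one copy, and this gives (2).

Since $N(\Delta^2/1260)\le1260H_{\rm eff}$, taking $m=1$ in (2) shows that an allocation with $H$ heads and budget at most $D$ satisfies

$$
\mathcal E(\lambda)\ge\frac{c}{1+H_{\rm eff}}\ge\frac{c}{1+\min\{H,\,D/\Delta^2\}}. \tag{3}
$$

### 3.2 The Optimal Allocation

Let $n=D/\Delta^2\ge1$. Define $\ell_0=n$ and $\ell_{k+1}=\max\{1,\log\ell_k\}$.

**Corollary 3.2 (Optimal error with $M$ groups).** *For every $M\ge1$, the minimum of $\mathcal E(\lambda)$ over allocations with budget at most $D$ and at most $M$ distinct head dimensions satisfies*

$$
\min_\lambda\mathcal E(\lambda)\asymp\frac{\ell_M}{n}.
$$

*The constants do not depend on $M$, $D$ or $\Delta$.*

Thus the optimal error is of order $\Delta^2/D$. Reaching it takes $\log^*n-O(1)$ distinct head dimensions, where $\log^*n$ is the first $k$ with $\ell_k=1$. The next result describes the allocations that reach it.

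**Corollary 3.3 (Shape of optimal allocations).** *Let $a=1/30000$.*

*(i) Take $\lfloor an2^{-m}\rfloor$ heads of dimension $(2m+1)r_0$ for each integer $m\ge0$. This allocation has budget at most $D$ and error at most $C/n$.*

*(ii) Conversely, suppose $\lambda$ has budget at most $D$ and $\mathcal E(\lambda)\le\kappa/n$, where $\kappa\ge1$. Then*

$$
N(m\Delta^2/1260)\ge ne^{-8m}\qquad\text{whenever}\quad\log(3\kappa/c_0)\le m\le\tfrac18\log n. \tag{4}
$$

Both corollaries are proved in Appendix D.

**Example I: Equal heads.** The best error is of order $(\log n)/n$. For large $n$, an equal allocation within a constant factor of this error must have

$$
d_h\asymp\Delta^2\log n,\qquad H\asymp n/\log n,
$$

with constants depending on that factor. Indeed, (4) with $m=\frac18\log n$ bounds $d_h$ from below, (3) bounds $H$ from below, and $Hd_h\le D$. Additional budget should therefore go almost entirely into additional heads.

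**Example II: Two sizes.** Take about $n/\log\log n$ heads of dimension about $\Delta^2\log\log n$. Add about $n/\log^2n$ heads of dimension about $\Delta^2\log n$. The wide heads use a vanishing fraction of the budget, yet the error falls to order $(\log\log n)/n$.

**Feed forward networks.** A nonlinear readout cannot improve the optimal rate.

**Proposition 3.4.** *Take scalar targets. Replace the sum of heads by $\Phi(x_0,\mathrm{Attn}_1,\dots,\mathrm{Attn}_H)$, where $V_h\in\mathbb R^{d_h\times d}$ and $\Phi$ is any $W$-Lipschitz function. Then (3) still holds. Hence the optimal error of single-layer Transformers with budget $D\ge\Delta^2$ is also of order $\Delta^2/D$.*

## 4 Shrinking Heads at a Fixed Accuracy

### 4.1 The Saturation Threshold

We first fix the number of heads and vary their common dimension. The proofs for this section are in Appendix E.

**Theorem 4.1 (Saturation).** *Let $\lambda$ consist of $H$ heads of dimension $r$. Then*

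$$
\frac cH\le\mathcal E(\lambda)\le C\Big(\frac1H+e^{-cr/\Delta^2}\Big).
$$

*If $r<\Delta^2\log H/17640$, then $\mathcal E(\lambda)\ge c/\sqrt H$.*

Beyond $C\Delta^2\log H$, more head dimension improves the error by at most a constant factor. Below $c\Delta^2\log H$, the error is polynomially worse. We next fix the accuracy instead.

**Theorem 4.2 (Head-dimension reduction).** *Let $\varepsilon$ be smaller than an absolute constant.*

*(i) Every $T\in\mathcal T_\Delta$ can be approximated to mean squared error $\varepsilon$, under any distribution, by a layer with budget $C\Delta^2/\varepsilon$ whose heads have dimension at most $C\Delta^2\log(1/\varepsilon)$.*

*(ii) There are a single-head target in $\mathcal T_\Delta$ and a distribution on two-token contexts with the following property. Every layer with mean squared error at most $\varepsilon$ and head dimensions at most $c\Delta^2\log(1/\varepsilon)$ has budget at least $c\Delta^2/\varepsilon^2$. This holds with no bound on the weights and with arbitrary positional biases.*

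### 4.2 A Data-Free Reduction Procedure

All the upper bounds come from the following procedure.

> **Algorithm 1.** *Input:* a target $T$, an allocation $\lambda$, and a small step $\delta>0$.
>
> For each $m\ge0$, repeat the following independently $n_m=\lfloor N((2m+1)r_0)/(2\cdot4^m)\rfloor$ times.
>
> 1. Draw a target head $\theta$ with probability proportional to $\|V_\theta\|$. Set $A=A_\theta$ and $p=p_\theta$. Let $V$ be $V_\theta$ rescaled to have norm $\sum_{\theta'}\|V_{\theta'}\|$.
> 2. Draw independent sketches $A_1,\dots,A_{m+1},A_1',\dots,A_m'$. Each has the form $r_0^{-1}G^\top GA$ with $G\in\mathbb R^{r_0\times d}$ standard Gaussian.
> 3. Draw $(t_1,\dots,t_{m+1})$ uniformly from the probability simplex.
> 4. For each $I\subseteq\{1,\dots,m\}$, add a head with slope $p$ and matrices
> $$\sum_{i=1}^{m+1}t_iA_i+\delta\sum_{i\in I}(A_i'-A_i),\qquad\frac{(-1)^{m-|I|}}{n_m\,m!\,\delta^m}\,V.$$

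The procedure uses neither data nor training. Its analysis holds for each input separately and applies to any additive positional bias.

**Remark 4.3 (Value dimensions).** The budget counts query-key dimensions. The lower bounds use scalar outputs. When $d'\le r_0$, every head in Algorithm 1 has value rank at most $r_0$, so the results also hold when values must fit within the head dimension. For larger $d'$, replace $V$ in each repetition by $gg^\top V$ with an independent standard Gaussian vector $g$. All value ranks are then one. Since $\mathbb E\,gg^\top=I$ and $\mathbb E\langle v,gg^\top y\rangle^2\le3\|y\|^2$ for unit $v$, the bound (1) holds up to a factor 3 for the error along any unit readout direction, even one that depends on the input.

## 5 Conclusion and Limitations

For bounded-logit targets, $\Delta^2$ is the natural unit of head dimension. A budget of $n$ such units gives error of order $1/n$, provided a geometrically thinning family of wider heads corrects the bias of the narrow ones. Restricting the layer to $M$ head sizes costs exactly an $M$-fold logarithm.

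These are worst-case approximation results with large constants, and we report no experiments. Algorithm 1 uses large signed value matrices. The proof of (2) uses ALiBi, a weight bound independent of the context length, and very long contexts; Theorem 4.2(ii) needs none of these. The logarithmic penalties are proved for the attention layer with its linear output map. For a feed forward readout we prove only Proposition 3.4. Whether the penalties survive such a readout, or additional depth, remains open.

# Appendix

## A Related Works

**Head dimension.** Rank bottlenecks were established in [3, 4], and random projections were used to represent sparse attention patterns in [8]. The closest lower bound is that of Amsel, Yehudai and Bruna [2], who show that nearest-neighbor retrieval requires many low-rank heads. Our count of spherical harmonics in Lemma B.4 follows their idea. Their target has unbounded logits, and their bound grows with the token dimension. For bounded logits, (1) shows that no such growth occurs, so the relevant obstruction is a different one. Raikova [9] proves error floors for convex mixtures of rank-one heads, whereas our construction uses signed combinations. Rank-error bounds for low-rank adaptation of attention appear in [10].

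**Head allocation.** The problem with unequal groups comes from [6]. Yu et al. [5] prove that too few heads force a large feed forward network on retrieval tasks. Fokoué [11] models equal heads as an ensemble of kernel smoothers. Under an orthogonality condition, he obtains an optimal head dimension that grows as a power of the logarithm of the sample size. That is a statistical trade-off in a different model. We know of no earlier matching upper and lower bounds over unequal allocations.

**Techniques.** The interpolation formula is due to Kergin [12] and to Micchelli and Milman [13]. Unbiased estimation of a function of a mean by power series is developed in [14, 15]. Giving fewer samples to smaller corrections is the principle of multilevel Monte Carlo [16], and sampling target heads is Maurey's argument, as in [17]. Lemma B.1 is the standard replica calculation for Gibbs averages [18]. Testing against a function orthogonal to low-degree polynomials is familiar from functional estimation [19].

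## B Lemmas Used in the Proofs

For Lemmas B.1 and B.3, fix an input and a head with $\|A\|\le\Delta$ and $\|V\|\le1$. For $y\in\mathbb R^L$ put

$$
\pi_j(y)=\frac{e^{y_j-pj}}{\sum_le^{y_l-pl}},\qquad f(y)=\sum_j\pi_j(y)Vx_j.
$$

The head outputs $f(z)$, where $z_j=x_0^\top Ax_j$. We write $\partial^mf$ for the $m$-th derivative, viewed as a multilinear map.

**Lemma B.1.** *Let $J_0,\dots,J_m$ be independent indices with law $\pi(y)$, and set $\phi_i(\xi)=\frac1i\sum_{l<i}\xi(J_l)-\xi(J_i)$. Then*

$$
\frac1{m!}\partial^mf(y)[\xi_1,\dots,\xi_m]=\mathbb E_J\Big[Vx_{J_0}\prod_{i=1}^m\phi_i(\xi_i)\Big].
$$

*Each $\phi_i$ has coefficients of $\ell_1$ norm at most 2. In particular, the left side has norm at most $2^m\prod_i\|\xi_i\|_\infty$.*

*Proof.* The case $m=0$ is the definition of $f$. The derivative of $\pi_j$ in direction $\xi$ is $\pi_j\cdot(\xi(j)-\mathbb E_\pi\xi)$. Differentiating an average over $J_0,\dots,J_{m-1}$ therefore inserts the factor $\sum_{l<m}(\xi(J_l)-\mathbb E_\pi\xi)$. This is the expectation of $m\phi_m(\xi)$ over $J_m$, and induction finishes the proof. ∎

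**Lemma B.2.** *Let $\eta$ have density proportional to $\exp(-\|\eta\|^2/2+\Psi(\eta))$ on a Euclidean space, where $\Psi$ is smooth and $\|\nabla\Psi\|\le b$. Then $(\mathbb E\langle v,\eta\rangle^2)^{1/2}\le(1+b)\|v\|$ for every $v$.*

*Proof.* Take $\|v\|=1$ and put $x^2=\mathbb E\langle v,\eta\rangle^2$. Integration by parts gives $x^2=1+\mathbb E[\langle v,\eta\rangle\langle v,\nabla\Psi\rangle]\le1+bx$. Hence $x\le1+b$. ∎

The next lemma is the main ingredient of the upper bound. Let $Y_1,Y_1',Y_2,Y_2',\dots$ be the logit vectors of independent sketches $r_0^{-1}G^\top GA$, so that each has mean $z$. Put $\xi_i=Y_i'-Y_i$. With $t$ independent and uniform on the probability simplex in $\mathbb R^{m+1}$, define

$$
U_m=\frac1{m!}\partial^mf\Big(\sum_{i=1}^{m+1}t_iY_i\Big)[\xi_1,\dots,\xi_m].
$$

**Lemma B.3 (An unbiased series for softmax).** *For every $m\ge0$,*

$$
\mathbb E\|U_m\|^2\le4\cdot16^{-m},\qquad\Big\|f(z)-\sum_{l<m}\mathbb EU_l\Big\|\le2\cdot4^{-m}.
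$$

*Proof.* Define $R_m$ like $U_m$, with $z$ in place of the last node $Y_{m+1}$. Then $R_0=f(z)$. All expectations below exist by Lemma B.1.

**Step 1: Telescoping.** Fix the sketches and $t_1,\dots,t_m$. Put $y=\sum_{i\le m}t_iY_i$, $s=1-\sum_{i\le m}t_i$ and $F=\partial^mf(\cdot)[\xi_1,\dots,\xi_m]$. Then

$$
F(y+sz)-F(y+sY_{m+1})=\int_0^s\partial F\big(y+t'Y_{m+1}+(s-t')z\big)[z-Y_{m+1}]\,dt'.
$$

Integrate over the region $t_1,\dots,t_m\ge0$, $\sum_{i\le m}t_i\le1$, which has volume $1/m!$. The right side becomes an integral over the corresponding region in dimension $m+1$. In expectation, the $z$ in the last direction may be replaced by the independent vector $Y_{m+1}'$. Thus

$$
\mathbb ER_m=\mathbb EU_m+\mathbb ER_{m+1}.
$$

It remains to bound the $L^2$ norms of $U_m$ and $R_m$ by $2\cdot4^{-m}$. The following argument applies to both.

**Step 2: The noise in one sketch.** If $x_0=0$, all content logits vanish and the claim is immediate. Otherwise put $q=x_0/\|x_0\|$ and $k_j=\|x_0\|Ax_j$. Then $z_j=\langle q,k_j\rangle$ and $\|k_j\|\le\Delta$. For a sketch $G$, set

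$$
a=\|Gq\|^2/r_0,\qquad\eta=(I-qq^\top)G^\top Gq/\|Gq\|.
$$

The vector $\eta$ is standard Gaussian on $q^\perp$ and independent of $a$. Moreover,

$$
Y(j)-z_j=(a-1)z_j+\sqrt{a/r_0}\,\langle\eta,k_j\rangle. \tag{5}
$$

Put $\varsigma=\Delta/\sqrt{r_0}\le1/40$. We have $\mathbb Ea=1$, $\operatorname{Var}a=2/r_0$ and $\mathbb Ea^2\le3$. It follows that $\mathbb E(Y(j)-z_j)^2\le2\varsigma^2$.

**Step 3: One factor at a time.** Write $(a_i,\eta_i)$ for the variables belonging to $Y_i$, and condition on $t$ and all the $a_i$. Let $y$ be the point at which the derivative in $U_m$ or $R_m$ is evaluated. Given the sketches, draw $J=(J_0,\dots,J_m)$ from $\pi(y)^{\otimes(m+1)}$. By Lemma B.1 and Jensen's inequality, it suffices to bound

$$
\mathbb E\prod_{i=1}^mZ_i^2,\qquad Z_i=\phi_i(Y_i'-z)-\phi_i(Y_i-z).
$$

Fix $i$, and condition further on $J$ and on all $\eta_l$ and $Y_l'$ with $l\ne i$. This determines every $Z_l$ with $l\ne i$. The vector $Y_i'$ keeps its original law, because $y$ does not depend on it. The vector $\eta_i$ has the density in Lemma B.2, with $\Psi=\sum_{l=0}^m\log\pi_{J_l}(y)$. By (5),

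$$
\|\nabla_{\eta_i}\Psi\|\le t_i\sqrt{a_i/r_0}\,\sum_{l=0}^m\Big\|k_{J_l}-\sum_j\pi_j(y)k_j\Big\|\le2(m+1)t_i\varsigma\sqrt{a_i}.
$$

Use (5), Lemma B.2 and the $\ell_1$ bound on $\phi_i$. The conditional $L^2$ norm of $Z_i$ is at most

$$
b_i=2\sqrt2\,\varsigma+2\Delta|a_i-1|+2\varsigma\sqrt{a_i}\,\big(1+2(m+1)t_i\varsigma\sqrt{a_i}\big).
$$

This bound depends only on $t_i$ and $a_i$. We may therefore remove the factors one after another, which gives

$$
\mathbb E\Big[\prod_iZ_i^2\ \Big|\ t,(a_i)_i\Big]\le\prod_ib_i^2.
$$

**Step 4: Averaging.** The $a_i$ are independent of each other and of $t$, and

$$
(\mathbb E[b_i^2\mid t])^{1/2}\le(4\sqrt2+2)\varsigma+4\sqrt3\,(m+1)t_i\varsigma^2\le8\varsigma\,e^{(m+1)t_i\varsigma}.
$$

Since $\sum_it_i\le1$, both $L^2$ norms are at most $(8\varsigma)^me^{(m+1)\varsigma}\le2\cdot4^{-m}$. ∎

For the lower bound we use the following standard facts [20, Chapter 2]. Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$ on $\mathbb S^{s-1}$. Let $P_j$ be the associated Legendre polynomial of degree $j$, normalized by $P_j(1)=1$.

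- **Funk–Hecke formula.** If $k$ is uniform on the sphere, $\psi$ is bounded and $Y\in\mathcal H_j$, then
$$\mathbb E_k[\psi(\langle q,k\rangle)Y(k)]=\mathbb E_k[(\psi P_j)(\langle q,k\rangle)]\,Y(q).$$
- **Laplace's formula.** $P_j(\rho)=\mathbb E(\rho+\mathrm i\sqrt{1-\rho^2}\,\zeta)^j$, where $\zeta$ has density proportional to $(1-\zeta^2)^{(s-4)/2}$ on $[-1,1]$.

Write $(u)_j=u(u+1)\cdots(u+j-1)$.

**Lemma B.4.** *Let $\Pi$ be a linear map on $\mathbb R^s$ of rank at most $r\le s-2$. Every $L^2$ function of $\Pi k$ on the sphere has its degree-$j$ component in a subspace of $\mathcal H_j$ that depends only on $\Pi$ and has dimension at most $(r)_j/j!$.*

*Proof.* Write $k=(y,v)$, with $y$ in the row space of $\Pi$. A function of $\Pi k$ is invariant under orthogonal transformations of $v$, and so are its harmonic components. An invariant homogeneous polynomial of degree $j$ has the form $\sum_lg_{j-2l}(y)\|v\|^{2l}$, where each $g_i$ is homogeneous of degree $i$. Harmonicity gives

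$$
\nabla_y^2g_{j-2l}+(2l+2)(2l+\dim v)\,g_{j-2l-2}=0.
$$

So $g_j$ determines the polynomial. The space of possible $g_j$ has dimension at most $(r)_j/j!$. ∎

We now define the hard two-token problem. For real $m\ge1$ and $\Delta\ge126$, put

$$
\beta=\frac\Delta{\sqrt2},\qquad\tau=\frac{21}\beta\le\frac14,\qquad u=\frac{m\Delta^2}{630},\qquad\delta_m=\frac{e^{-7m}}{12800}.
$$

For $q,k\in\mathbb S^{s-1}$ write $\rho=\langle q,k\rangle$. Under $\mu_0$, the vectors $q$ and $k$ are independent and uniform. Under $\mu_1$, the variable $\rho$ is uniform on $[-\tau,\tau]$, and $(q,k)$ is uniform given $\rho$. Let $\bar\mu=(\mu_0+\mu_1)/2$.

**Lemma B.5 (Narrow heads miss a component of the sigmoid).** *The following holds for all sufficiently large $s$, depending only on $m$ and $\Delta$. Let*

$$
S(q,k)=g_0(q)+\sum_hg_h(q,\Pi_hk),
$$

*where the $g_h$ are bounded measurable functions, $\operatorname{rank}\Pi_h\le r_h\le u$, and $\sum_hr_h\le ue^{14m}/3200$. Then*

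$$
\mathbb E_{\bar\mu}\big(\sigma(\beta\rho)-S\big)^2\ge\delta_m.
$$

*Proof.* Let $\nu$ be the smallest odd integer with $\nu\ge21m$. On $[-\tau,\tau]$ define $\chi(\tau\cos\theta)=\sin((\nu+1)\theta)$ for $0\le\theta\le\pi$. Then $|\chi|\le1$, and for bounded $g$,

$$
\mathbb E_{\mu_1}[\chi(\rho)g(\rho)]=\frac14\int_0^\pi g(\tau\cos\theta)\big(\cos\nu\theta-\cos(\nu+2)\theta\big)\,d\theta. \tag{6}
$$

In particular, $\chi$ is orthogonal to polynomials of degree below $\nu$.

**Step 1: The target correlates with $\chi$.** With $\alpha_l=(2l+1)\pi/21$, the partial fraction expansion of the sigmoid is

$$
\sigma(21x)=\frac12+\frac2{21}\sum_{l\ge0}\frac x{x^2+\alpha_l^2}.
$$

For odd $j$ and $\alpha>0$, a residue calculation gives

$$
\int_0^\pi\frac{\cos\theta\cos j\theta}{\cos^2\theta+\alpha^2}\,d\theta=(-1)^{(j-1)/2}\,\frac{\pi(\sqrt{1+\alpha^2}-\alpha)^j}{\sqrt{1+\alpha^2}}.
$$

Apply (6) to $g(\rho)=\sigma(\beta\rho)$. The constant term contributes zero. All other contributions, for every $l$ and for both $j=\nu$ and $j=\nu+2$, have the same sign. Keep only $l=0$ and $j=\nu$. Using $\sqrt{1+\alpha^2}-\alpha\ge e^{-\alpha}$ and $\nu\le21m+2$, we obtain

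$$
\big|\mathbb E_{\mu_1}[\chi\,\sigma(\beta\rho)]\big|\ge\frac{\pi e^{-\pi\nu/21}}{2\sqrt{21^2+\pi^2}}\ge\gamma:=\frac{e^{-\pi m}}{20}. \tag{7}
$$

**Step 2: The approximant barely correlates with $\chi$.** Let $\psi=\chi\,d\mu_1/d\mu_0$, which is a bounded function of $\rho$. Its Funk–Hecke coefficients are $e_j=\mathbb E_{\mu_1}[\chi P_j]$, and they vanish for $j<\nu$.

In each degree, take an orthonormal basis of the sum of the subspaces that Lemma B.4 assigns to the $\Pi_h$. Include the constant function in degree zero. Call the resulting family $(Y_\iota)$, with degrees $j(\iota)$. Then $S(q,k)=\sum_\iota S_\iota(q)Y_\iota(k)$ and $\sum_\iota\|S_\iota\|_{L^2}^2=\|S\|_{L^2(\mu_0)}^2$. By Funk–Hecke and Cauchy–Schwarz,

$$
\big|\mathbb E_{\mu_1}[\chi S]\big|=\Big|\sum_\iota e_{j(\iota)}\mathbb E_q[S_\iota(q)Y_\iota(q)]\Big|\le\sqrt\Gamma\,\|S\|_{L^2(\mu_0)},\qquad\Gamma=\sum_h\sum_{j\ge\nu}\frac{(r_h)_j}{j!}e_j^2.
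$$

Laplace's formula gives $e_j^2\le\mathbb E\omega^j$, where $\omega=\tau^2+(1-\tau^2)\zeta^2$. Also $(r_h)_j\le(r_h/u)(u)_j$ for $j\ge1$. Hence

$$
\Gamma\le\Big(\sum_h\frac{r_h}u\Big)\mathbb E\,Q(\omega),\qquad Q(x)=\sum_{j\ge\nu}\frac{(u)_j}{j!}x^j\le(1-x)^{-u}.
$$

As $s\to\infty$, we have $\omega\to\tau^2$ in probability. The variables $Q(\omega)\le(1-\tau^2)^{-u}(1-\zeta^2)^{-u}$ stay bounded in $L^2$, by the form of the density of $\zeta$. Therefore $\mathbb EQ(\omega)\to Q(\tau^2)$.

Since $e^2\tau^2\le1/2$ and $15u\tau^2=21m\le\nu$,

$$
Q(\tau^2)\le e^{-2\nu}(1-e^2\tau^2)^{-u}\le e^{-2\nu+15u\tau^2}\le e^{-\nu}.
$$

For large $s$ we conclude that $\Gamma\le2e^{-21m}\cdot e^{14m}/3200\le\gamma^2/4$.

**Step 3: Comparison.** Let $\epsilon$ be the $L^2(\bar\mu)$ norm of $\sigma(\beta\rho)-S$. Its norm under either $\mu_0$ or $\mu_1$ is at most $\sqrt2\epsilon$. In particular $\|S\|_{L^2(\mu_0)}\le1+\sqrt2\epsilon$. By (7) and Step 2,

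$$
\gamma\le\sqrt2\epsilon+\frac\gamma2(1+\sqrt2\epsilon).
$$

Thus $\epsilon^2\ge\gamma^2/32\ge\delta_m$. ∎

## C Proof of Theorem 3.1

### C.1 The Upper Bound

Assume $T\ne0$, and write $N_m=N((2m+1)r_0)$. The numbers $n_m$ in Algorithm 1 are nonincreasing. Let $m_*$ be the first index with $n_{m_*}=0$.

**The heads fit.** Each head at level $m$ combines $2m+1$ sketches, so it has rank at most $(2m+1)r_0$. Levels $m$ and higher together use

$$
\sum_{l\ge m}2^ln_l\le\sum_{l\ge m}2^{-l-1}N_l\le N_m
$$

heads. We can therefore place them in $\lambda$ from the highest level downward. Unused heads get $V=0$.

**The error with exact derivatives.** The head drawn in step 1 of the algorithm has $\|V\|\le1$ and has expectation $T$. Fix an input. Let $\widehat T$ be the sum, over $m<m_*$, of the average of $n_m$ independent copies of $U_m$, each with its own target head. Lemma B.3 bounds the squared bias and the variance:

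$$
\mathbb E\|\widehat T-T\|^2\le4\cdot16^{-m_*}+\sum_{m<m_*}\frac{4\cdot16^{-m}}{n_m}.
$$

For $m<m_*$ we have $1+N_m\le2\cdot4^m(n_m+1)\le4^{m+1}n_m$. Also $1+N_{m_*}\le2\cdot4^{m_*}$. So the error is at most the right side of (1), which we call $\mathcal B$.

**Finite differences and bounded weights.** Algorithm 1 replaces each derivative in $\widehat T$ by its mixed finite difference with step $\delta$. Fix $\epsilon\in(0,1)$. With probability at least $1-\epsilon$, all the Gaussian matrices have norm at most a constant depending only on $\epsilon,d,\Delta,\lambda$. Call this event $\Omega$.

On $\Omega$, the vectors $\xi_i$ are bounded in $\ell_\infty$ uniformly over targets, context lengths and inputs. Lemma B.1 at order $m+1$ shows that each finite difference is within $O(\delta)$ of its derivative, with the same uniformity. Choose $\delta$ so that the resulting layer is within $\epsilon$ of $\widehat T$. On $\Omega$, this layer belongs to $\mathcal S(\lambda,W)$ for some $W=W(\epsilon,d,\Delta,\lambda)$.

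For any $\mu$, Fubini's theorem gives a realization in $\Omega$ whose $L^2(\mu)$ error is at most $\sqrt{\mathcal B/(1-\epsilon)}+\epsilon$. Letting $\epsilon\to0$ proves (1). ∎

### C.2 The Lower Bound

Fix $m\ge1$, and take $s$ as in Lemma B.5. Set $d=2s+1$, $d'=1$ and $w=u/2=m\Delta^2/1260$. Define

$$
H_w=\sum_{h:\,d_h<w}\frac{d_h}w\le1260H_{\rm eff},\qquad K=1+\big\lfloor2N(w)+6400e^{-14m}H_w\big\rfloor.
$$

Fix any $W$. Below, $o(1)$ refers to a scale parameter $\Lambda\to\infty$. It is uniform over the inputs we construct and over $\mathcal S(\lambda,W)$.

**The data.** Let $\Lambda\ge6$ be an integer, and put $L=\Lambda^{K+1}$. For $b=1,\dots,K$, block $b$ consists of the lags in $[\Lambda^b,5\Lambda^b)$.

Draw $q$ uniformly from $\mathbb S^{s-1}$. Given $q$, draw $k_1,\dots,k_K$ independently, so that each pair $(q,k_b)$ has law $\bar\mu$. Put $\rho_b=\langle q,k_b\rangle$. The current token is $(q,0,0)$. Every token in block $b$ is $(0,k_b,1)/\sqrt2$, and all other tokens are zero.

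**Each head sees one block.** For a slope $p\ge0$, let $Z=\sum_{j<L}e^{-pj}$ and give lag $j$ the positional mass $e^{-pj}/Z$. The mass of block $b$ is at most $4\Lambda^b/Z$. It is also at most $e^{-p\Lambda^b}$, and $e^{-p\Lambda^b}\le Z/\Lambda^b$ because $Z\ge\Lambda^be^{-p\Lambda^b}$.

At most one $b$ has $\Lambda^b/Z\in(\Lambda^{-1/2},\Lambda^{1/2}]$. Assign the head to that block, or to block 1 if there is none. Every other block has positional mass at most $4\Lambda^{-1/2}$.

The content logits lie in $[-W,W]$. Replacing the tokens in all other blocks by zero therefore changes the head's output by $O(KWe^{2W}\Lambda^{-1/2})$. After this replacement, a head assigned to block $b$ depends on $k_b$ only through $A_h(0,k_b,0)$ and $V_h(0,k_b,0)$. Together these form a linear map of rank at most $2d_h$. Hence

$$
S=\sum_{b=1}^KS_b(q,k_b)+o(1),\qquad S_b=\sum_{h\text{ assigned to }b}g_h(q,\Pi_hk_b),\qquad\operatorname{rank}\Pi_h\le2d_h. \tag{8}
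$$

**The target.** Choose $\vartheta>0$ with $e^{-\vartheta}-e^{-5\vartheta}=1/2$. This is possible because $x-x^5>1/2$ at $x=2/3$.

The target has $K$ heads. They share the matrix $A$ defined by $x^\top Ax'=\Delta\langle x^{(1)},x'^{(2)}\rangle$, where superscripts denote the first two components of a token. Each value map is $1/K$ times the last coordinate. Head $b$ has slope $\vartheta/\Lambda^b$. This target belongs to $\mathcal T_\Delta$.

For head $b$, the positional mass of block $b$ tends to $1/2$, and that of every other block tends to zero. The content logit is $\beta\rho_b$ on block $b$ and zero outside the blocks. Thus

$$
T=\frac1{\sqrt2K}\sum_{b=1}^K\sigma(\beta\rho_b)+o(1). \tag{9}
$$

**Counting.** Call a block good if its heads all have $d_h<w$ and together satisfy $\sum d_h/w\le e^{14m}/3200$. At most $N(w)+3200e^{-14m}H_w<K/2$ blocks fail to be good.

Given $q$, the summands in (8) and (9) are independent across blocks. The mean squared difference between the two main terms is therefore at least

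$$
\frac1{2K^2}\sum_{b=1}^K\mathbb E\operatorname{Var}\big(\sigma(\beta\rho_b)-\sqrt2K\,S_b\ \big|\ q\big).
$$

For a good block, apply Lemma B.5 with $r_h=2d_h$, absorbing the conditional mean into $g_0(q)$. Its summand is at least $\delta_m$. So the displayed expression is at least $\delta_m/(4K)$.

Let $\Lambda\to\infty$. Since $d$ does not depend on $W$, and $W$ was arbitrary, $\mathcal E(\lambda)\ge\delta_m/(4K)$. The definition of $K$ now gives (2). ∎

## D Proofs of the Remaining Results in Section 3

**Proof of Corollary 3.3.** For (i), use $r_0\le1601\Delta^2$. The budget is at most $anr_0\sum_m(2m+1)2^{-m}=6anr_0\le D$. Since $1+N((2m+1)r_0)\ge an2^{-m}$, the bound (1) gives $\mathcal E\le32/(an)$.

For (ii), combine (2) with $H_{\rm eff}\le n$ and $e^m\ge3\kappa/c_0$:

$$
1+N(m\Delta^2/1260)+ne^{-14m}\ge c_0ne^{-7m}/\kappa\ge3ne^{-8m}.
$$

When $m\le\frac18\log n$, both $1$ and $ne^{-14m}$ are at most $ne^{-8m}$. This proves (4). ∎

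**Proof of Corollary 3.2.**

*Upper bound.* Since $\mathcal E\le1$, we may assume $n>e^e$. If some $k<M$ has $\ell_k\le e$, replace $M$ by the first such $k$. This changes $\ell_M$ by a factor of at most $e$. Now every $1\le k<M$ satisfies $\ell_k>e$ and $\ell_k=e^{\ell_{k+1}}\ge2\ell_{k+1}$. Hence $\sum_{1\le k<M}1/\ell_k<1$.

Put $m_k=\lceil3\ell_k\rceil$. Give group $k$ the head dimension $(2m_k+1)r_0\le9\ell_kr_0$. Use $\lfloor an/\ell_k^2\rfloor$ heads in group $k<M$, and $\lfloor an/\ell_M\rfloor$ heads in group $M$. The budget is at most $18anr_0\le D$.

Split the sum in (1) into three ranges.

- The terms with $m\le m_M$ contribute $O(\ell_M/n)$.
- For $1\le k<M$, the terms with $m_{k+1}<m\le m_k$ contribute $O(4^{-3\ell_{k+1}}\ell_k^2/n)=O(\ell_k^{-2}/n)$. These contributions sum to $O(1/n)$.
- The terms with $m>m_1$ contribute $O(n^{-4})$.

*Lower bound.* Let $\kappa=\max\{1,n\mathcal E(\lambda)\}$. By (3), $\kappa\le Cn\mathcal E(\lambda)$, so it suffices to prove $\ell_M\le C\kappa$.

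Also by (3), $1+H\ge cn/\kappa$. Either $\kappa\ge cn/2$, which suffices because $\ell_M\le n$, or $H\ge cn/(2\kappa)$. In the second case some head has dimension at most $C\kappa\Delta^2$.

Choose an absolute constant $B$ so large that $y_1=B\kappa$ is at least $\log(3\kappa/c_0)$ and this head has dimension below $y_1\Delta^2/1260$. Define $y_{k+1}=e^{16y_k}$.

Suppose $y_k\le\frac18\log n$. By (4), at least $ne^{-8y_k}$ heads have dimension at least $y_k\Delta^2/1260$. The budget forces the smallest of them to have dimension at most $e^{8y_k}\Delta^2<y_{k+1}\Delta^2/1260$. So some head dimension lies in

$$
\big[\,y_k\Delta^2/1260,\ y_{k+1}\Delta^2/1260\,\big).
$$

These intervals are disjoint and lie above the first head we found. If $y_M\le\frac18\log n$, there would be $M+1$ distinct dimensions. Therefore $\ell_1\le32y_M$.

Finally, $32y_{k+1}\le e^{32y_k}$. Taking logarithms $M-1$ times gives $\ell_M\le32y_1=32B\kappa$. ∎

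**Proof of Proposition 3.4.** Use the construction in Appendix C.2 with $m=1$ and $K=1+\lfloor2520H_{\rm eff}\rfloor$. Assign the heads to blocks as before.

Call a block good if its heads have total dimension at most $w$. Any other block has $\sum\min\{1,d_h/w\}\ge1$ over its heads. There are at most $1260H_{\rm eff}<K/2$ such blocks.

Stack the key and value maps of the heads assigned to block $b$ into one linear map $\Pi_b$. For a good block its rank is at most $2w=u$. Since $\Phi$ is Lipschitz, the model output is, up to $o(1)$, a function of $q$ and $(\Pi_bk_b)_b$.

Given these variables, the $k_b$ remain independent. By (9), the error is therefore at least

$$
\frac1{2K^2}\sum_b\mathbb E\operatorname{Var}\big(\sigma(\beta\rho_b)\mid q,\Pi_bk_b\big)-o(1).
$$

For a good block, apply Lemma B.5 with the conditional expectation as its single function $g_h$. The corresponding summand is at least $\delta_1$. The error is thus at least $\delta_1/(4K)-o(1)$, which proves (3).

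The matching upper bound is Corollary 3.3(i), with $\Phi$ summing the scalar head outputs. ∎

## E Proofs for Section 4

**Proof of Theorem 4.1.** The bound $\mathcal E\ge c/H$ is (3).

In (1), the terms with $(2m+1)r_0\le r$ sum to at most $C/H$. The remaining terms sum to at most $C2^{-r/r_0}\le Ce^{-cr/\Delta^2}$.

For the last claim, take $m=\frac1{14}\log H$. If $m<1$, then $H$ is bounded and (3) suffices. Otherwise $N(m\Delta^2/1260)=0$ and $e^{-14m}H_{\rm eff}\le1$. Then (2) gives $\mathcal E\ge c_0/(2\sqrt H)$. ∎

**Proof of Theorem 4.2.** For (i), use Corollary 3.3(i) with $n=C/\varepsilon$, where $C$ is large enough that $\mathcal E\le\varepsilon/2$. Only levels $m\le\log_2n$ contain heads, so every head has dimension at most $C\Delta^2\log(1/\varepsilon)$.

For (ii), choose $m$ with $\delta_m=4\varepsilon$. For small $\varepsilon$ we have $m\ge\max\{1,\frac18\log(1/\varepsilon)\}$. Draw $(q,k)\sim\bar\mu$ and take the two tokens

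$$
x_0=(q,0,0),\qquad x_1=(0,k,1)/\sqrt2.
$$

Let the target have the matrix $A$ from Appendix C.2, slope zero, and the last coordinate as its value. It outputs exactly $\sigma(\beta\rho)/\sqrt2$.

Whatever its weights and positional bias, a head of dimension $d_h$ is a bounded function of $q$ and of a linear image of $k$ of rank at most $2d_h$. Suppose every $d_h\le c\Delta^2\log(1/\varepsilon)$, with $c$ small enough that $2d_h\le u$.

If $2\sum_hd_h\le ue^{14m}/3200$, then Lemma B.5 gives error at least $\delta_m/2=2\varepsilon$. A layer with error at most $\varepsilon$ must therefore satisfy

$$
\sum_hd_h>\frac{ue^{14m}}{6400}\ge\frac{c\Delta^2}{\varepsilon^2}.\qquad∎
$$
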